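\documentclass[11pt, conference, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb, amsmath}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcr}{D_{\mathrm{cr}}}
\newcommand{\Dne}{D_{\mathrm{NE}}}

\begin{document}
\title{Equilibrium Outcomes and Price of Anarchy of a Non-Monetary Protocol for Wireless Peer-to-Peer Content Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper analyzes the protocol of Hou, Liu, and Sprintson, in which selfish wireless nodes exchange packets after two phases of backoff. Their main theorem gives a family of Nash equilibria with exponential timers for two files, and applies only when the nodes of each group have similar costs. We characterize all equilibrium outcomes for any number of files, any positive costs, and arbitrary timer distributions. We assume that each file is held by at least two nodes, that ties are broken uniformly, and that every phase has finite mean length. Every equilibrium then has the same throughput and transmission probabilities as one that proceeds in finitely many stages, each instantaneous or with constant rates. An equilibrium with exponential timers, some possibly of rate zero, always exists.

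The characterization expresses the exact price of anarchy as a finite-dimensional program. For equilibria in which every possible request would be answered optimally, we give a closed-form bound that is attained exactly when the response rates of Hou, Liu, and Sprintson are nonnegative. For two files and general costs, we show that the price of anarchy on throughput is NP-hard to compute and has a polynomial-time approximation scheme.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Nearby wireless devices can save power and spectrum by obtaining content from one another. However, a broadcast packet benefits every node that needs it, while only the sender pays for it. Each node is thus tempted to wait for its neighbors, and the channel stays idle in the meantime.

Hou, Liu, and Sprintson \cite{HLS} proposed a protocol for this setting that needs no payments. One backoff phase selects a node that makes a request, and a second selects a node that answers it. Their main result \cite[Theorem~2]{HLS} is a one-parameter family of exponential Nash equilibria for two files, and they evaluate the price of anarchy on this family. For more files, they reduce the search for an equilibrium to a linear system. The rates in both constructions can be negative, in which case they define no strategy. This is the typical case when costs differ and groups are not small. It also remains open in \cite{HLS} which other equilibria exist and whether they perform worse.

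A single backoff phase is a war of attrition, also known as the volunteer's timing dilemma \cite{Weesie}. Hendricks, Weiss, and Wilson \cite{HWW} characterize the equilibria for two players. For many players with complete information, Wang \cite{Wang} shows that the exponential equilibrium may fail to exist and is otherwise the only atomless equilibrium with full supports. He also studies equilibria with immediate exits, and payoffs that depend on who exits. Kambe \cite{Kambe} and Li \cite{Li} obtain unique equilibria under incomplete information, in which players become active one after another. These works anticipate the form of our equilibria for the second phase. The main difficulty here is the first phase. Its payoffs depend on who wins and on which of a continuum of equilibria is played afterwards, and its active nodes need not stay active.

In this paper, we characterize the equilibrium outcomes of the whole protocol, for any number of files and any positive costs. As in \cite{HLS}, nodes use the same timer distributions in all rounds. We assume uniform tie-breaking, phases of finite mean length, and at least two holders of each file. We show that, with $n$ nodes, the first phase of any equilibrium can be replaced by fewer than $2^n$ stages, each instantaneous or with constant rates, without changing any cost. The worst throughput is already reached with one stage. The key step is to show that the expected idle time still to come is a concave, piecewise affine function of the probability that the phase has ended. We also prove that an exponential equilibrium always exists when zero rates are allowed.

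We then determine the price of anarchy over all these equilibria. Among the equilibria in which every possible request would be answered optimally, the worst one has a closed form whenever the response rates of \cite{HLS} are nonnegative. For two files and nonnegative rates, it follows that no equilibrium has lower throughput than those of \cite{HLS}. For general costs, the worst throughput is NP-hard to compute, and we give two-sided bounds and, for two files, an approximation scheme.

Our proofs borrow several tools. Indexing play by the probability of termination is the idea behind the absorption paths of Ashkenazi-Golan, Krasikov, Rainer, and Solan \cite{AKRS}. Complementarity conditions for quitting games appear in Solan and Solan \cite{SS}. The resulting paths solve a reflection problem similar to that of Harrison and Reiman \cite{HR}. The existence proof uses an index count of the kind in \cite{GPS}.

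Section \ref{section:model} recalls the model. Section \ref{section:single} analyzes one backoff phase, and Section \ref{section:multiple} applies the analysis to the protocol. Section \ref{section:poa} derives the prices of anarchy, and Section \ref{section:computation} considers their computation. Section \ref{section:numerical} gives examples, and Section \ref{section:conclusion} concludes.

\section{System Model and Protocol Overview}
\label{section:model}

There is a set $N$ of $n$ nodes and a set $\mathcal X$ of at least two files. Node $i$ needs the file $X_i$ and holds all the others. Let $N_X\neq\emptyset$ be the group of nodes that need $X$, and let $\bar N_X=N\setminus N_X$. We assume throughout that $|\bar N_X|\geq2$, as the formulas of \cite{HLS} also require. Node $i$ pays $g_i>0$ per data transmission and $w_i>0$ per unit time. For a node $i$ and a nonempty set $S$ of nodes, we write
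\[
c_i=\frac{g_i}{w_i},\qquad r_i=\frac1{c_i},\qquad c(S)=\min_{i\in S}c_i,\qquad r(S)=\sum_{i\in S}r_i,\qquad T(S)=\frac{|S|-1}{r(S)}.
\]
For a vector $x$, we let $|x|=\sum_ix_i$.

Each round starts with the \emph{initiation phase}. Every node draws a timer, and the node whose timer fires first requests the file $X$ that it needs. In the \emph{response phase}, the nodes of $\bar N_X$ draw new timers, and the first to fire broadcasts a packet of $X$. The initiator then broadcasts a coded packet that serves all of $\bar N_X$. Each of the two data packets takes one unit of time, and every node obtains one packet per round.

A strategy consists of a distribution on $[0,\infty]$ for the initiation timer, and one for the response timer to each file that the node holds. All timers are independent. An exponential timer of rate zero equals $\infty$. Ties do not arise in \cite{HLS}; we give the channel to a uniformly chosen node among those tied.

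\subsection{Performance Evaluation}

Let $D$ be the mean total length of the two phases, which we call the \emph{idle time}. Let $p_i$ be the probability that node $i$ sends a data packet in a round, so that $|p|=2$. The per-node throughput is $1/(2+D)$, and the average cost of node $i$ per packet is
\begin{equation}\label{eq:cost}
w_i(2+D+c_ip_i).
\end{equation}

\begin{definition}
An \emph{equilibrium} is a strategy profile in which the initiation phase and the response phase of every file have finite mean length, and no node can lower (\ref{eq:cost}) by any change of its strategy. It is \emph{credible} if the response timers for every file are mutually optimal given that this file is requested, even if it is requested with probability zero.
\end{definition}

Finite means rule out the trivial profile in which nobody ever transmits. The equilibria of \cite[Theorem~2]{HLS} are credible. Let $\Dne$ and $\Dcr$ be the suprema of $D$ over all equilibria and over all credible equilibria. Cooperative nodes achieve throughput $1/2$. The \emph{price of anarchy on system throughput} is therefore $1+\Dne/2$, or $1+\Dcr/2$ for credible equilibria. The least cost of node $i$ under cooperation is $2w_i$, and its \emph{price of anarchy on node cost} is its worst equilibrium cost divided by $2w_i$.

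\section{Nash Equilibria for a Single Phase}
\label{section:single}

Both phases are instances of the following game, which we call a \emph{race}. We are given a set $V$ of at least two nodes, a vector $h\geq0$, and a nonnegative matrix $\Pi$ with zero diagonal and column sums at most one. Let $K=I+\Pi$. Each node $i$ draws a timer $t_i$. Let $\tau$ be the smallest timer and $J$ the winner. Node $i$ pays $\tau+h_J+c_iK_{iJ}$. Thus $h_j$ is the further delay after $j$ wins, and $\Pi_{ij}$ is the probability that $i$ must then transmit. Equilibria of a race are required to have $\E\tau<\infty$.

Node $i$ saves
\[
M_{ij}=h_i-h_j+c_i(1-K_{ij})
\]
when $j$ wins in its place. Note that $M_{ii}=0$. We call $j$ \emph{welcome} if $M_{ij}\geq0$ for all $i$. For $x\geq0$, define $\rho(x)=\min_i(Mx)_i$, $W(x)=\rho(x)+h\cdot x$, and the \emph{slack}
\begin{equation}\label{eq:slack}
\sigma_i(x)=r_i\big((Mx)_i-\rho(x)\big)=\kappa_i|x|-(Kx)_i-r_iW(x)\geq0,
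\end{equation}
where $\kappa_i=1+r_ih_i$.

Given the timers, let $Q_j(t)=\Pr(J=j,\tau>t)$ and $R(t)=\E(\tau-t)^+$. Let $\tau_{-i}$ and $J_{-i}$ be the length and the winner of the race without $i$, and let $\nu$ be the number of other nodes that fire at $\tau_{-i}$. Write $C_i(t)$ for the expected cost of $i$ when $t_i=t$, and $C_i^+(t)$ for its limit from the right. For finite $t$, we have
\begin{align}
C_i^+(t)&=h_i+c_i+\E\min\{t,\tau_{-i}\}-\E\big[M_{iJ_{-i}};\ \tau_{-i}\leq t\big],\label{eq:Cplus}\\
C_i(t)&=C_i^+(t)+\E\big[M_{iJ_{-i}}/(1+\nu);\ \tau_{-i}=t\big].\label{eq:C}
\end{align}

We first describe a class of equilibria with finitely many parameters.

\begin{definition}
Let $q$ be a probability vector supported on welcome nodes. A \emph{schedule} for $q$ is a sequence of distinct vectors $q=P^0\geq P^1\geq\dots\geq P^L=0$ with the following properties, where $x^l=P^{l-1}-P^l$ and $\rho_l=\rho(P^{l-1})-\rho(P^l)$.
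\begin{enumerate}[(i)]
\item If $x_i^l>0$, then $\sigma_i(P^{l-1})=\sigma_i(P^l)=0$.
\item No two consecutive numbers $\rho_l$ are both zero.
\end{enumerate}
\end{definition}

We call $i$ \emph{active} in stage $l$ if $x_i^l>0$. An active node attains the minimum defining $\rho$ on the whole segment from $P^{l-1}$ to $P^l$. So $\rho$ is affine on this segment, and $\rho_l=(Mx^l)_i\geq0$.

A schedule is played by running its stages one after another from time zero. If $\rho_l>0$, node $i$ fires at the constant rate $x_i^l/\rho_l$ for a time $(\rho_l/|x^l|)\ln(|P^{l-1}|/|P^l|)$, which is infinite when $l=L$. If $\rho_l=0$, the stage is \emph{instantaneous}. The nodes then fire independently, with probabilities $f_i$ chosen so that $i$ wins with conditional probability $y_i=x_i^l/|P^{l-1}|$. A node that fires in no stage has timer $\infty$. With both kinds of stage, the probability that $i$ wins in stage $l$ is $x_i^l$.

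To see that the $f_i$ exist, let $\psi_i(f)>0$ be the probability that $i$ wins given that it fires. By Brouwer's theorem, some $f$ satisfies $f_i=\min\{1,y_i/\psi_i(f)\}$ for all $i$. Then $f_i\psi_i\leq y_i$, with equality if $f_i<1$. If some $f_i=1$, then $\sum_jf_j\psi_j=1\geq|y|$, so equality holds for all nodes in this case as well.

\begin{lemma}\label{lemma:sufficient}
Playing a schedule for $q$ is an equilibrium of the race, with winner distribution $q$ and $\E\tau=\rho(q)$.
\end{lemma}
\begin{IEEEproof}
Stage $l$ contributes $\rho_l$ to $\int\Pr(\tau>t)\,dt$, in proportion to the winning probability used up. Hence $\E\tau=\rho(q)$ and $R(t)=\rho(Q(t))$. Fix $i$, and let $s_i(t)=(MQ(t))_i-R(t)=c_i\sigma_i(Q(t))\geq0$. We follow $C_i^+$ and $s_i$ through the stages from their initial values $h_i+c_i$ and $c_i\sigma_i(q)$, treating an instantaneous stage as a jump.

Suppose that $i$ is active in stage $l$, so that $s_i=0$ there. If $\rho_l>0$, then by (\ref{eq:Cplus}) the derivative of $C_i^+$ is $\Pr(\tau_{-i}>t)(1-(Mx^l)_i/\rho_l)=0$. If $\rho_l=0$, then $M_{ij}=0$ for all active $j$, so $C_i^+$ does not jump and $C_i=C_i^+$ at that time.

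Now consider a maximal run of stages in which $i$ is not active. The probability that $i$ has not yet fired is a constant $\eta>0$ during the run. By (\ref{eq:Cplus}) and independence, the increments of $s_i$ are $\eta$ times those of $C_i^+$. The run ends with $s_i=0$, and it starts with $s_i=0$ unless it contains the first stage.

It follows that there is a constant $v$ with $C_i^+\geq v$ in all stages, with equality in the stages where $i$ is active and at the end of the last stage. Only welcome nodes fire, so $C_i\geq C_i^+$ by (\ref{eq:C}). If the last stage is instantaneous, then $C_i$ is nondecreasing after it. Finally, $C_i(\infty)=v$ if $\E\tau_{-i}<\infty$. Otherwise $C_i(\infty)=\infty$, and $t_i$ is almost surely finite because $\E\tau<\infty$. Thus $C_i\geq v$ everywhere, and $C_i(t_i)=v$ almost surely.
\end{IEEEproof}

Next, we prove the converse. Fix an arbitrary equilibrium whose winner distribution $q$ is supported on welcome nodes. Let $\xi(u)$, $0<u<1$, be the quantile function of $\tau$, and put
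\[
b_j(u)=\Pr(J=j\mid\tau=\xi(u)),\qquad P(u)=\int_u^1b(v)\,dv.
\]
Then $P(0)=q$ and $|P(u)|=1-u$. We abbreviate the Lipschitz functions $\rho(P(u))$, $W(P(u))$, and $\sigma(P(u))$ as $\rho(u)$, $W(u)$, and $\sigma(u)$.

\begin{lemma}\label{lemma:path}
We have $\E\tau=\rho(q)$ and $\rho(u)=R(\xi(u))$ for all $u\in(0,1)$. Moreover, $b_i(u)\sigma_i(u)=0$ for all $i$ and almost all $u$.
\end{lemma}
\begin{IEEEproof}
Let $v_i$ be the equilibrium cost of $i$. Then $C_i^+\geq v_i$ everywhere, and $C_i(t_i)=v_i$ almost surely. Suppose that $i$ keeps its timer but takes the channel at time $t$ whenever $\tau>t$. Computing the change in its cost in two ways gives
\begin{equation}\label{eq:deviation}
(MQ(t))_i-R(t)=\Pr(t_i>t)\,(C_i^+(t)-v_i)\geq0.
\end{equation}

Let $\Delta_j(t)=\Pr(J=j,\tau=t)$, and note that $M\Delta(t)\geq0$. We claim that
\begin{equation}\label{eq:tight}
(MQ(t))_i=R(t)\quad\mbox{and}\quad(M\Delta(t))_i=0
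\end{equation}
for almost all $t$ under the law of $\tau$ on the event $J=i$. This law is absolutely continuous with respect to that of $t_i$, so we may assume $C_i(t)=v_i$. If $t$ is not an atom of $\tau_{-i}$, the claim follows from (\ref{eq:C}), (\ref{eq:deviation}), and $M_{ii}=0$. There are countably many atoms, so in the remaining case we may assume $\Delta_i(t)>0$. The values of $J_{-i}$ that have positive probability in (\ref{eq:C}) are then exactly the nodes $j\neq i$ with $\Delta_j(t)>0$. These nodes are welcome, so $v_i=C_i(t)\geq C_i^+(t)\geq v_i$. Hence $C_i^+(t)=v_i$, and $M_{ij}=0$ for all these $j$. This proves (\ref{eq:tight}).

We have $P(u)=Q(\xi(u))+\eta\Delta(\xi(u))$ for some $\eta\in[0,1]$ depending on $u$. Therefore $(MP(u))_i\geq R(\xi(u))$, with equality for almost all $u$ such that $b_i(u)>0$. This gives $\rho(u)=R(\xi(u))$ and $b_i(u)\sigma_i(u)=0$ almost everywhere. The first identity extends to all $u$, as one side is continuous and the other is monotone. In particular, $\rho(q)=R(\xi(0+))$. If $\xi(0+)>0$, then $Q(0)=q$, and (\ref{eq:deviation}) gives the contradiction $\rho(q)\geq R(0)>R(\xi(0+))$. So $\rho(q)=R(0)=\E\tau$.
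\end{IEEEproof}

We will use the following property of $K$. Here $y^+$ and $y^-$ are the positive and negative parts of $y$.

\begin{lemma}\label{lemma:transfer}
Suppose that $\sum_iy_i=0$, and that $(Ky)_i\leq0$ whenever $y_i>0$. Then $\Pi y^-=y^+$, and $(Ky)_i=0$ whenever $y_i>0$. If $-y$ also satisfies the hypothesis, then $Ky=0$.
\end{lemma}
\begin{IEEEproof}
For $y_i>0$, we have $y_i\leq y_i+(\Pi y^+)_i=(Ky)_i+(\Pi y^-)_i\leq(\Pi y^-)_i$. Summing gives $|y^+|\leq|\Pi y^-|\leq|y^-|=|y^+|$, so all these inequalities are equalities. If also $\Pi y^+=y^-$, then $\Pi y=-y$.
\end{IEEEproof}

The next lemma is the main step.

\begin{lemma}\label{lemma:pieces}
The function $W(u)$ is concave. The interval $[0,1]$ splits into fewer than $2^{|V|}$ maximal intervals on which $(W(u),\sigma(u))$ is affine.
\end{lemma}
\begin{IEEEproof}
Let $Z(u)=\{i:\sigma_i(u)=0\}$, which is never empty.

\emph{Step 1: $W$ is concave and piecewise affine.} For each nonempty $Z\subseteq V$, the map $a\mapsto(1-\sum_{i\in Z}a_i\Pi_{ij})_{j\in Z}$ sends $[0,1]^Z$ into itself. Choose a fixed point $a$, and extend it by zero outside $Z$. Then $(a^\top K)_j=1$ for all $j\in Z$, and so $a\neq0$. Put $d_Z=(a\cdot\kappa-1)/(a\cdot r)$.

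Let $u_0\in(0,1)$ and $Z=Z(u_0)$. For $u$ near $u_0$, Lemma \ref{lemma:path} shows that $P(u)-P(u_0)$ is supported on $Z$. Hence $a^\top K(P(u)-P(u_0))=-(u-u_0)$. By (\ref{eq:slack}),
\[
0\leq a\cdot\big(\sigma(u)-\sigma(u_0)\big)=(a\cdot r)\big(W(u_0)-d_Z(u-u_0)-W(u)\big).
\]
Thus, near every interior point, $W$ lies below a line through that point of its graph. This implies concavity. Indeed, if $W$ fell below a chord, take the leftmost point that minimizes their difference. The line at that point must be parallel to the chord, so nearby points on its left are also minimizers, a contradiction. Wherever $W$ is differentiable, its slope is $-d_{Z(u)}$. There are finitely many such slopes, so $W$ has finitely many affine pieces.

In the next two steps, we work in a maximal interval on which $W$ is affine. By (\ref{eq:slack}), the derivative $\dot\sigma$ equals $Kb$ plus a constant vector there.

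\emph{Step 2: $\sigma$ is affine just to the right of each point $u_0$ other than the right end.} Choose $\delta>0$ so that $[u_0,u_0+\delta]$ lies in the interval, and $Z(u)\subseteq Z(u_0)$ on it. For $\theta\in(0,1)$ and $v\in[0,\delta]$, put
\[
H(v)=\frac{\sigma(u_0+\theta v)-\sigma(u_0)}{\theta}-\big(\sigma(u_0+v)-\sigma(u_0)\big),\qquad y(v)=b(u_0+\theta v)-b(u_0+v).
\]
Almost everywhere, we have $\dot H=Ky$ and $H_iy_i\leq0$. The inequality holds for $i\notin Z(u_0)$ because $y_i=0$, and for $i\in Z(u_0)$ because $b_i\sigma_i=0$ and $b_i,\sigma_i\geq0$. Let $\varepsilon_i$ be the sign of $H_i$ if $H_i\neq0$, and the sign of $-y_i$ otherwise. Since $\dot H_i=0$ almost everywhere on $\{H_i=0\}$, we obtain
\[
\frac{d}{dv}\|H\|_1=\varepsilon^\top Ky=-\|y\|_1+\varepsilon^\top\Pi y\leq0
\]
almost everywhere. Hence $H(\delta)=0$ for every $\theta$, which means that $\sigma$ is affine on $[u_0,u_0+\delta]$.

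\emph{Step 3: the zero set grows at each change of slope.} Starting from the left end, Step 2 yields successive maximal pieces on which $\sigma$ is affine. The set $Z(u)$ is constant in the interior of a piece, and it supports the average of $b(u)$ over that piece. Consider two consecutive pieces meeting at $u_1$, with zero sets $Z,Z'$, averages $b,b'$, and slopes $\omega\neq\omega'$ of $\sigma$. Both zero sets lie in $Z(u_1)$, and $\omega\leq0\leq\omega'$ on $Z(u_1)$.

Let $y=b-b'$, so that $Ky=\omega-\omega'$. Lemma \ref{lemma:transfer} gives $\Pi y^-=y^+$, and hence $Ky=\Pi y^+-y^-$. Let $i\in Z(u_1)$. If $b_i'>0$, then $i\in Z'$. If $b_i'=0$, then $y_i^-=0$, so $\omega_i'\leq\omega_i\leq0$, and again $i\in Z'$. Thus $Z'=Z(u_1)\supseteq Z$. If $Z'=Z$, then $Ky$ vanishes on the support of $y$, and Lemma \ref{lemma:transfer} gives $\omega=\omega'$. So the inclusion is strict, and finitely many pieces cover the interval.

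Finally, two pieces of $[0,1]$ with the same zero set $Z$ would have the same slope $-d_Z$ of $W$. By concavity, they would lie in one interval on which $W$ is affine, contradicting Step 3. Hence there are fewer than $2^{|V|}$ pieces.
\end{IEEEproof}

The following theorem collects what we need about a single phase.

\begin{theorem}\label{theorem:race}
Let $q$ be a probability vector supported on welcome nodes. It is the winner distribution of an equilibrium of the race if and only if it has a schedule. In that case:
\begin{enumerate}[(a)]
\item Every equilibrium with winner distribution $q$ has $\E\tau=\rho(q)$.
\item There is a schedule for $q$ with $L<2^{|V|}$ in which $d_l=(W(P^{l-1})-W(P^l))/|x^l|$ is nondecreasing in $l$. The vector $\hat q=x^L/|x^L|$ has a one-stage schedule, and $W(\hat q)=d_L\geq W(q)$.
\item If $K$ is invertible, all equilibria with winner distribution $q$ have the same joint law of $(\tau,J)$.
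\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Lemma \ref{lemma:sufficient} gives sufficiency, and Lemma \ref{lemma:path} gives (a). Given an equilibrium, let $P^0,\dots,P^L$ be the values of $P$ at the ends of the pieces in Lemma \ref{lemma:pieces}. If $x_i^l>0$, then the nonnegative affine function $\sigma_i$ vanishes inside piece $l$, and so on all of it. This is (i). For $u<u'<1$, we have $\rho(u)-\rho(u')\geq(1-u')(\xi(u')-\xi(u))$. So if $\rho_l=\rho_{l+1}=0$, then $\rho$, $\xi$, and $b$ are constant inside the union of the two pieces. Then $(W,\sigma)$ is affine on this union, against maximality. This is (ii). Concavity makes $d_l$ nondecreasing, and so $W(q)=\sum_ld_l|x^l|\leq d_L$. The rest of (b) follows because $W$ and $\sigma$ are homogeneous.

For (c), (\ref{eq:slack}) shows that $P$ is piecewise affine. Suppose that two such paths agree up to $u_0<1$. Let $(b,d,\omega)$ and $(b',d',\omega')$ be their right derivatives of $(-P,-W,\sigma)$ at $u_0$, labeled so that $d\leq d'$. With $y=b'-b$, we have $Ky=\omega'-\omega-(d'-d)r$. If $y_i>0$, then $\sigma_i(u_0)=0$ and $\omega_i'=0\leq\omega_i$, so $(Ky)_i\leq-(d'-d)r_i$. If $y\neq0$, Lemma \ref{lemma:transfer} forces $d=d'$. The same argument then applies to $-y$ and gives $Ky=0$, a contradiction. Hence the two paths coincide.

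It remains to recover $\xi$ from $P$. The function $F(u)=(1-u)^{-1}\int_u^1\xi$ satisfies $F(0)=\rho(q)$ and $\dot F(u)=\rho(u)/(1-u)^2$, by Lemma \ref{lemma:path}. So $P$ determines $\xi$ and $b$ almost everywhere, and these determine the joint law.
\end{IEEEproof}

\section{Nash Equilibria for Multiple File Exchanges}
\label{section:multiple}

We begin with the response phase. After a request for $X$, the nodes of $V=\bar N_X$ play the race with $h=0$ and $\Pi=0$. All nodes are welcome, $K=I$, and $W(x)=\rho(x)=\min_ic_i(|x|-x_i)$.

We call a nonempty set $S\subseteq V$ \emph{admissible in $V$} if $T(S)\leq c(V)$, or equivalently if
\begin{equation}\label{eq:knapsack}
\sum_{i\in S}\big(1-c(V)r_i\big)\leq1.
\end{equation}
The terms of this sum lie in $[0,1)$. So nonempty subsets of admissible sets are admissible, and so is every pair that contains a node of least $c_i$. Let $T^*(V)$ be the largest $T(S)$ over admissible $S$. For admissible $S$, let $\beta^S$ be the probability vector with entries $1-r_iT(S)$ on $S$ and zero elsewhere. The response rates proposed in \cite{HLS} are $1/T(V)-r_i$, and they are nonnegative exactly when $V$ itself is admissible.

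\begin{theorem}\label{theorem:response}
A probability vector $\pi$ on $V$ is the winner distribution of an equilibrium of the response race if and only if its support $S$ is admissible in $V$. The mean length of the race is then
\begin{equation}\label{eq:response}
\min_{i\in V}c_i(1-\pi_i)\leq T(S).
\end{equation}
The joint law of the length and the winner is determined by $\pi$. It is generated by a schedule whose stages correspond to strictly increasing sets $Z$ ending with $S$. Each $i\in Z$ fires at rate $1/T(Z)-r_i$, except that a first stage with $|Z|=1$ is instantaneous.
\end{theorem}
\begin{IEEEproof}
For any $x$ that vanishes outside a set $S$, averaging with weights $r_i$ gives
\begin{equation}\label{eq:average}
\min_{i\in S}c_i(|x|-x_i)\leq T(S)|x|.
\end{equation}
With Theorem \ref{theorem:race}, this proves (\ref{eq:response}) and the uniqueness of the law.

For necessity, take the schedule of Theorem \ref{theorem:race}(b). We have $d_l\leq d_L=\rho(\hat q)\leq c(V)$. In a stage where $i$ is not active, $\sigma_i$ changes by $|x^l|(r_id_l-1)\leq0$. Thus a slack that reaches zero stays there, and $\sigma_i(\hat q)=0$ for all $i\in S$. This reads $\hat q_i=1-r_id_L$. Summing over $S$ gives $T(S)=d_L\leq c(V)$.

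For sufficiency, start at $P=\pi$. Let $Z$ be the set of nodes of $S$ that minimize $c_i(|P|-P_i)$ over $S$. Move $P$ in the direction $-\beta^Z$, which keeps these nodes tied, until another node of $S$ ties with them, and repeat. As long as $|P|\geq0$, (\ref{eq:average}) bounds the common minimum by $c(V)|P|$. So this minimum is $\rho(P)$, and $P_i=|P|-r_i\rho(P)\geq0$ on $Z$. Each $j\in S\setminus Z$ keeps $P_j=\pi_j>0$, so one of these nodes joins $Z$ before $|P|$ can reach zero. Once $Z=S$, we have $P=|P|\beta^S$, and the last stage leads to $0$. Each stage has $\rho_l=T(Z)|x^l|$, which gives the stated rates and vanishes only if $|Z|=1$.
\end{IEEEproof}

In particular, $\pi=\beta^S$ gives mean length $T(S)$, and the longest equilibrium mean length is $T^*(V)$.

Next, we consider the initiation phase. Suppose that the response phase for $X$ has mean length $h_X<\infty$ and winner distribution $\pi^X$, extended by zero on $N_X$. By (\ref{eq:cost}), the initiation phase is the race with
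\[
V=N,\qquad h_j=h_{X_j},\qquad \Pi_{ij}=\pi_i^{X_j}.
\]
In this race, for $i\neq j$,
\begin{equation}\label{eq:M}
M_{ij}=\begin{cases}c_i,&X_i=X_j,\\ h_{X_i}+\big[c_i(1-\pi_i^{X_j})-h_{X_j}\big],&X_i\neq X_j.\end{cases}
\end{equation}
If the response race for $X_j$ is in equilibrium, the bracket is nonnegative by (\ref{eq:response}), and so $j$ is welcome. We say that $X$ is \emph{requested} under $q$ if $q_j>0$ for some $j\in N_X$. We can now state our main result.

\begin{theorem}\label{theorem:main}
Consider any number of files and any positive costs. Fix response timers under which all response phases have finite mean length, and let $q$ be a probability vector on $N$. These timers are part of an equilibrium whose initiator has distribution $q$ if and only if
\begin{enumerate}[(a)]
\item the response race of every requested file is in equilibrium, and
\item $q$ has a schedule in the initiation race with fewer than $2^n$ stages.
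\end{enumerate}
In that case, playing the schedule gives such an equilibrium, and every such equilibrium has
\begin{equation}\label{eq:outcome}
p=Kq,\qquad D=\min_{i\in N}\big(h_{X_i}+c_i(1-p_i)\big).
\end{equation}
Moreover, some equilibrium with the same response timers has a one-stage initiation phase and idle time at least $D$. If $K$ is invertible, $q$ determines the joint law of the initiator and the length of the initiation phase.
\end{theorem}
\begin{IEEEproof}
In an equilibrium, no node gains by changing only one of its timers. This gives (a), and shows that the initiation race is in equilibrium. By (a), $q$ is supported on welcome nodes. Theorem \ref{theorem:race} then gives (b) and $D=\rho(q)+h\cdot q=W(q)$, which is (\ref{eq:outcome}).

Conversely, let the nodes play the schedule, and suppose that node $i$ changes all of its timers. The other nodes still ask only for requested files, and $i$ takes no part in the response to its own request. By (a), returning to its original response timers does not raise its cost. By Lemma \ref{lemma:sufficient}, neither does then returning to its original initiation timer. The last two claims follow from Theorem \ref{theorem:race}(b) and (c), since the support of $\hat q$ lies in that of $q$.
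\end{IEEEproof}

With two files, $K$ is always singular: the vector equal to $1$ on one group and $-1$ on the other is a left null vector. This accounts for the free parameter $\alpha$ in \cite[Theorem~2]{HLS}. With three or more files, $K$ is invertible if every holder of each file answers it with positive probability, since $\Pi$ is then irreducible and aperiodic.

We close this section by showing that exponential equilibria need no condition on the costs.

\begin{theorem}\label{theorem:existence}
For each file $X$, choose any set $S_X$ of at least two nodes that is admissible in $\bar N_X$; such sets always exist. There is a credible equilibrium in which all timers are exponential with finite nonnegative rates, and the response rate of $i$ to $X$ is $1/T(S_X)-r_i$ for $i\in S_X$ and zero otherwise.
\end{theorem}
\begin{IEEEproof}
These response rates play the one-stage schedules for $\beta^{S_X}$, and $h_X=T(S_X)>0$. By (\ref{eq:M}), $M_{ij}>0$ for all $i\neq j$. Let $\Phi(q)$ be the Euclidean projection of $q-Mq$ onto the probability simplex. Its fixed points are the vectors $q$ supported on the minimizers of $Mq$. Near vertex $j$, coordinate $j$ of $q-Mq$ exceeds all the others by more than one, so $\Phi$ is constant and equal to that vertex. Each of the $n$ vertices is thus an isolated fixed point of index one. The total index of a continuous self-map of a simplex is one \cite{GD}, so there is another fixed point $q$. It has at least two positive entries, and hence $\rho(q)>0$. The schedule $(q,0)$ uses the rates $q_i/\rho(q)$, and Theorem \ref{theorem:main} applies.
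\end{IEEEproof}

\section{Price of Anarchy for Multiple File Exchanges}
\label{section:poa}

We now look for the worst equilibrium. For a nonempty set $\mathcal Y$ of files, let $N_{\mathcal Y}$ be the set of nodes that need one of them. For each $X\in\mathcal Y$, choose a probability vector $\pi^X$ whose support is admissible in $\bar N_X$, and put $h_X=\min_{i\in\bar N_X}c_i(1-\pi^X_i)$. Choose a probability vector $q$ on $N_{\mathcal Y}$, and put $p=q+\sum_jq_j\pi^{X_j}$. Let $D(\mathcal Y)$ be the largest $D$ for which these choices can satisfy
\begin{equation}\label{eq:program}
D+c_ip_i\leq c_i+h_{X_i}\quad\mbox{for all }i\in N_{\mathcal Y},\quad\mbox{with equality if }q_i>0.
\end{equation}
The feasible set is compact. It is nonempty, since $q$ may be concentrated on one node.

\begin{theorem}\label{theorem:exact}
We have $\Dcr=D(\mathcal X)$ and $\Dne=\max_{\mathcal Y}D(\mathcal Y)$, and both values are attained. Over credible equilibria, the price of anarchy on node cost of $i$ is exactly $1+(c_i+T^*(\bar N_{X_i}))/2$.
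\end{theorem}
\begin{IEEEproof}
By Theorem \ref{theorem:main}, it suffices to consider one-stage initiation phases. By (\ref{eq:outcome}) and Theorem \ref{theorem:response}, such an equilibrium satisfies (\ref{eq:program}) with $\mathcal Y$ the set of requested files, and with $\mathcal Y=\mathcal X$ if it is credible. Conversely, given a solution of (\ref{eq:program}), realize each $\pi^X$ by Theorem \ref{theorem:response}. Let requests for files outside $\mathcal Y$ be answered after a fixed delay so long that the inequality in (\ref{eq:program}) holds for all nodes. Then $(q,0)$ is a schedule. We obtain an equilibrium with idle time $D$, which is credible if $\mathcal Y=\mathcal X$.

In a credible equilibrium, (\ref{eq:outcome}) gives $D+c_ip_i\leq c_i+T^*(\bar N_{X_i})$. Equality holds if $i$ always initiates at time zero and is answered by the slowest response equilibrium.
\end{IEEEproof}

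Next, we solve this program for the costs to which the formulas of \cite{HLS} apply. Let
\[
D^*=\frac{n-2+\sum_Xr(N_X)\,T(\bar N_X)}{r(N)}.
\]
For two files $A$ and $B$, we have $D^*=T(N_A)+T(N_B)$, which is the idle time found in \cite{HLS}.

\begin{theorem}\label{theorem:closed}
We always have $\Dcr\leq D^*$. Equality holds if and only if $T(\bar N_X)\leq c(\bar N_X)$ for all $X$. In that case, it is attained by exponential timers, with response rates $1/T(\bar N_X)-r_i$ and initiation rates
\[
\gamma_i=\frac{r(N_{X_i})-(|N_{X_i}|-1)\,r_i}{n-2}.
\]
If $c_i=c$ for all $i$, then also $\Dne=D^*$, and the price of anarchy on system throughput is exactly
\[
1+c-\frac{c}{2n}\Big(2+\sum_X\frac{|N_X|}{n-|N_X|}\Big).
\]
\end{theorem}
\begin{IEEEproof}
In a credible equilibrium, (\ref{eq:average}) gives $h_X\leq T(\bar N_X)$. By (\ref{eq:outcome}),
\begin{equation}\label{eq:each}
r_iD+p_i\leq1+r_iT(\bar N_{X_i})\quad\mbox{for all }i.
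\end{equation}
Summing and using $|p|=2$ gives $D\leq D^*$. Equality requires $T(\bar N_X)=h_X\leq c(\bar N_X)$ for all $X$.

Suppose that this condition holds. Each $N_X$ is a subset of some admissible $\bar N_Y$, so $T(N_X)\leq c(N_X)$, and $\gamma\geq0$. The stated response rates make the bracket in (\ref{eq:M}) vanish. The rates $\gamma_i$ sum to $r(N_X)/(n-2)$ over $N_X$. Thus, for $i\in N_X$,
\[
(M\gamma)_i=c_i\Big(\frac{r(N_X)}{n-2}-\gamma_i\Big)+T(\bar N_X)\frac{r(\bar N_X)}{n-2}=\frac{(|N_X|-1)+(|\bar N_X|-1)}{n-2}=1.
\]
So $\gamma/|\gamma|$ has a one-stage schedule with rates $\gamma$, and every inequality in (\ref{eq:each}) is an equality.

Finally, let $c_i=c$ for all $i$, so that the condition holds, and take any equilibrium. Inequality (\ref{eq:each}) holds as before for nodes whose file is requested. Suppose that $Y$ is not requested, so that $q$ is supported on $\bar N_Y$. The terms $h_i-h_j$ cancel in $q^\top Mq$, and hence
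\[
\rho(q)\leq q^\top Mq\leq c\Big(1-\sum_jq_j^2\Big)\leq T(\bar N_Y).
\]
For $i\in N_Y$, we obtain $D+cp_i=\rho(q)+\sum_jq_j(h_{X_j}+c\pi_i^{X_j})\leq T(\bar N_Y)+c$. So (\ref{eq:each}) holds for all nodes, and $D\leq D^*$. The stated price of anarchy is $1+D^*/2$.
\end{IEEEproof}

For other costs, the worst idle time is governed by the knapsack constraint (\ref{eq:knapsack}).

\begin{theorem}\label{theorem:bounds}
Let $A$ be a file with $c(N_A)=c(N)$, or either file if there are only two. Then
\begin{equation}\label{eq:bounds}
T^*(N_A)+T^*(\bar N_A)\leq\Dcr\leq c(N_A)+T^*(\bar N_A).
\end{equation}
The two bounds differ by at most $c(N_A)/m$ if some set of $m$ nodes is admissible in $N_A$. Moreover, $\Dne\leq\max_X(c(N_X)+T^*(\bar N_X))$, and $\Dne=\Dcr$ for two files.
\end{theorem}
\begin{IEEEproof}
For any $X\in\mathcal Y$, (\ref{eq:program}) gives $D(\mathcal Y)\leq c(N_X)+T^*(\bar N_X)$. This proves both upper bounds.

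Let $S$ be admissible in $N_A$, and let $S'$ be admissible in $\bar N_A$. For $Y\neq A$, we have $c(\bar N_Y)=c(N_A)$, so $S$ is admissible in $\bar N_Y$. Take $\pi^A=\beta^{S'}$, and $q=\pi^Y=\beta^S$ for all $Y\neq A$. Then $h_A=T(S')$, $h_Y=T(S)$, and $p=\beta^S+\beta^{S'}$. With $D=T(S)+T(S')$, the inequalities (\ref{eq:program}) become $T(S)\leq c_i(1-\beta_i^S)$ on $N_A$ and $T(S')\leq c_i(1-\beta_i^{S'})$ on $\bar N_A$. They hold, with equality on $S$. This proves the lower bound. If $|S|=m$, then $T(S)\geq(1-1/m)c(N_A)$, which bounds the gap.

Finally, suppose that there are two files and $\mathcal Y=\{A\}$. Then $p=q$ on $N_A$, and (\ref{eq:program}) gives $D-h_A=T(U)\leq c(N_A)$, where $U$ is the support of $q$. So $D(\{A\})$ is at most the lower bound in (\ref{eq:bounds}). The other file is symmetric.
\end{IEEEproof}

\section{Computational Issues}
\label{section:computation}

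We now show that the closed form of Theorem \ref{theorem:closed} has no efficiently computable extension to all costs, unless $\mathrm P=\mathrm{NP}$. Costs are given as rational numbers in binary.

\begin{theorem}\label{theorem:hard}
For two files, it is NP-hard to decide whether $\Dne$ is at least a given rational number. For two files and any fixed $\epsilon\in(0,1)$, a number in $[(1-\epsilon)\Dne,\Dne]$ can be computed in polynomial time.
\end{theorem}
\begin{IEEEproof}
It is NP-hard to decide whether some of the given integers $0<a_1,\dots,a_s<\ell$ sum to $\ell$ \cite{GJ}. Let $N_A$ have three nodes, with $r_i=2\ell,\ell,\ell$. Then $T^*(N_A)=c(N_A)=1/(2\ell)$, and Theorem \ref{theorem:bounds} gives $\Dne=1/(2\ell)+T^*(N_B)$. Let $N_B$ have $s+1$ nodes, with $r_i=\ell,\ell-a_1,\dots,\ell-a_s$. Then $T^*(N_B)\leq1/\ell$, with equality exactly when some set meets (\ref{eq:knapsack}) with equality. Hence $\Dne\geq3/(2\ell)$ if and only if some of the $a_j$ sum to $\ell$.

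For the approximation, let $m=\lceil1/\epsilon\rceil$. Sorting the terms of (\ref{eq:knapsack}) decides whether a group $V$ has an admissible set of $m$ nodes. If it does, that set has $T(S)\geq(1-\epsilon)c(V)\geq(1-\epsilon)T^*(V)$. If it does not, we list its at most $n^m$ admissible sets and compute $T^*(V)$. When at least one group is of the first kind, the sum of the two values is the desired number, by (\ref{eq:bounds}).

Otherwise, we solve (\ref{eq:program}) with $\mathcal Y=\mathcal X$. Let $U$ be the support of $q$ within a group $N_X$. Summing the equalities over $U$ gives $|U|-r(U)(D-h_X)=\sum_{i\in U}p_i\leq1$. Also, $D-h_X\leq c(N_X)$. So $U$ is empty or admissible in $N_X$. We can therefore list all supports of $q$, $\pi^A$, and $\pi^B$ in time $n^{O(m)}$. Each choice leaves a Boolean combination of $O(n)$ polynomial conditions of degree at most two in $O(m)$ real variables. For a fixed number of variables, feasibility of such a system is decidable in polynomial time \cite{Renegar}. The bounds in (\ref{eq:bounds}) are within a factor of two, so bisection on $D$ needs $O(1+\log(1/\epsilon))$ steps.
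\end{IEEEproof}

\section{Numerical Examples}
\label{section:numerical}

The following values are calculated from the results above and involve no simulation.

\begin{example}
The simulations in \cite{HLS} use groups of ten nodes, with $r_i$ uniform on $[1,2]$. Suppose that these values are independent. The largest value in a group is $1+y$, where $y$ has density $10y^9$, and the gaps to the other nine are uniform on $[0,y]$. The whole group is admissible only if these gaps sum to at most $1+y$. This has probability at most $\int_0^110(1+y)^9\,dy/9!=1023/9!<0.003$. So the rates in \cite[Theorem~2]{HLS} define a strategy profile in fewer than $0.3\%$ of these instances, while Theorems \ref{theorem:main} and \ref{theorem:existence} cover all of them.
\end{example}

\begin{example}
Fix the number of files, draw the $r_i$ independently from a bounded positive distribution with essential supremum $\bar r$, and let all groups grow. Any $m$ nodes with $r_i\geq(1-1/m)\bar r$ are admissible. By Theorem \ref{theorem:bounds}, both $\Dcr$ and $\Dne$ tend almost surely to $2/\bar r$, whereas $D^*$ tends to $2/\E r_i$. For the uniform distribution on $[1,2]$, the price of anarchy on throughput tends to $3/2$, while the formula of \cite{HLS} would give $5/3$. Only the most impatient nodes matter in the limit. Li \cite{Li} finds a similar effect for a single phase with private values.
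\end{example}

\begin{example}
The lower bound in (\ref{eq:bounds}) can be strict. Take two groups, each with $r=(11,8,8,8,8)$, so that this bound is $6/35=72/420$. In each group, let the responder have distribution $(0,1,1,1,0)/3$, and let $q=(1,0,23,23,58)/210$. Then $h_A=h_B=1/12$ and $p=(1,35,58,58,58)/210$ in each group. Condition (\ref{eq:program}) holds with $D=1/12+19/210=73/420$.
\end{example}

\begin{example}
Credibility matters with three files. Take three groups of two nodes, with $c_i=1$ in the first two groups and $c_i=10$ in the third. Then $\Dcr\leq2$ by (\ref{eq:bounds}). On the other hand, let $\mathcal Y$ contain only the third file, and let the initiator and the responder be uniformly distributed. Then (\ref{eq:program}) gives $\Dne\geq5+3/4$.
\end{example}

\section{Conclusions}
\label{section:conclusion}

We have characterized the equilibrium outcomes of the protocol of \cite{HLS} for any number of files, any positive costs, and arbitrary timer distributions, under the assumptions of Section \ref{section:model}. Finitely many stages suffice to produce every outcome, one initiation stage suffices to produce the worst throughput, and an exponential equilibrium always exists. The price of anarchy is the value of an explicit program. Over credible equilibria, this value has a closed form when the response rates of \cite{HLS} are nonnegative, and it is NP-hard to compute in general. We do not know whether polynomially many stages always suffice, or whether the approximation scheme extends beyond two files.

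\begin{thebibliography}{99}
\bibitem{HLS} I-H. Hou, Y. Liu, and A. Sprintson, ``A non-monetary protocol for peer-to-peer content distribution in wireless broadcast networks with network coding,'' arXiv:1212.0286, 2012.
\bibitem{Weesie} J. Weesie, ``Asymmetry and timing in the volunteer's dilemma,'' \emph{Journal of Conflict Resolution}, vol.~37, 1993.
\bibitem{HWW} K. Hendricks, A. Weiss, and C. Wilson, ``The war of attrition in continuous time with complete information,'' \emph{International Economic Review}, vol.~29, 1988.
\bibitem{Wang} H. Wang, ``$N$-player war of attrition with complete information,'' Working Paper E2022004, National School of Development, Peking University, 2022.
\bibitem{Kambe} S. Kambe, ``An $N$-person war of attrition with the possibility of a noncompromising type,'' \emph{Theoretical Economics}, vol.~14, pp.~849--886, 2019.
\bibitem{Li} H. Li, ``Multiple-player war of attrition with asymmetric private values,'' arXiv:2302.09427, version of October 2026.
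\bibitem{AKRS} G. Ashkenazi-Golan, I. Krasikov, C. Rainer, and E. Solan, ``Absorption paths and equilibria in quitting games,'' arXiv:2012.04369, 2020.
\bibitem{SS} E. Solan and O. N. Solan, ``Quitting games and linear complementarity problems,'' \emph{Mathematics of Operations Research}, vol.~45, 2020.
\bibitem{HR} J. M. Harrison and M. I. Reiman, ``Reflected Brownian motion on an orthant,'' \emph{Annals of Probability}, vol.~9, 1981.
\bibitem{GPS} F. G\"ul, D. Pearce, and E. Stacchetti, ``A bound on the proportion of pure strategy equilibria in generic games,'' \emph{Mathematics of Operations Research}, vol.~18, 1993.
\bibitem{GD} A. Granas and J. Dugundji, \emph{Fixed Point Theory}. Springer, 2003.
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{Renegar} J. Renegar, ``On the computational complexity and geometry of the first-order theory of the reals, Part I,'' \emph{Journal of Symbolic Computation}, vol.~13, 1992.
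\end{thebibliography}

\end{document}
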